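# A Short Proof of the Mistake Bound for an Apobayesian Relative of Winnow

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Littlestone and Mesterharm's mistake bound for *SASB*, a parameter-free relative of Winnow. For instances with $n$ boolean attributes that are linearly separable with normalized gap $\delta$, they bound the number of mistakes by $\frac{16}{\delta^2}\log\frac{8n}{\delta}$. Under the same assumptions we obtain the smaller bound $\frac{8}{\delta^2}\ln\frac{8n}{\delta^2}$. The proof uses no target distribution and no relative entropy. One explicit function of the algorithm's counts never increases, by the inequality of arithmetic and geometric means, and a Gaussian integral bounds that function from below.

## 1 Introduction

An on-line learner is shown instances one at a time and must guess the label of each before it is revealed. Here the instances lie in $\{0,1\}^n$ and the labels in $\{0,1\}$. The learner is *mistake-driven* if its state changes only after wrong guesses. Littlestone and Mesterharm [LM96] take a Bayesian algorithm, *SBSB*, and suppress its update whenever it predicts correctly. They name the result *SASB*, and call algorithms obtained in this way *apobayesian*. Their main theorem says that *SASB* makes at most $\frac{16}{\delta^2}\log\frac{8n}{\delta}$ mistakes when the two classes are linearly separated by a gap $\delta$, in the sense of Section 3.

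The proof outlined in [LM96] follows the algorithm's distribution over a continuous parameter space. One must construct a target density from the separating hyperplane, bound the initial relative entropy to that target, and show that every mistake lowers the relative entropy by a fixed amount. The details are deferred to the technical report [Lit96]. We have not seen that report, so our comparison is with the published outline. We know of no later proof.

The argument below does without all three of these steps. The only fact it needs about an individual mistake is that a certain product of weights does not increase, and this is true for arbitrary data. Separability is used once, to show that the counts kept by the algorithm cannot all stay near half the number of mistakes.

Several of the ideas come from earlier work. Comparing a total weight with one of its terms is the method of the Weighted Majority analysis [LW94]. The closest use of that method is by Cesa-Bianchi, Helmbold, and Panizza [CHP98], who analyze an algorithm very similar to *SASB*, with weights integrated over an unknown noise rate, and compare it with the best single expert. Summing the margin condition and setting the result against a potential is the pattern of the Perceptron convergence proof, generalized in [GLS01]. Our weight function is the uniform-prior counterpart of the Krichevsky–Trofimov betting potential of Orabona and Pál [OP16], which has a similar recurrence and a similar lower bound. Gaussian estimates of binomial coefficients are also well known (see, for example, [Agi22]), and the substitution we use to get one is standard. What we add is the observation that the product of the label weight and the total attribute weight is monotone for *SASB*, and that this yields the full theorem. The proof invokes no result from these papers.

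Section 2 recalls the algorithm and introduces the weights. Section 3 states and proves the bound. Section 4 extends it to non-separable data, and Section 5 concludes.

## 2 The Bayesian Algorithm and Its Weights

The prior behind *SBSB* supposes that one attribute, chosen uniformly, is relevant and that the others are fair coins. The probability that the label is 1 and the probability that the relevant attribute equals the label are independent and uniform on $[0,1]$. We need only the resulting rule, as given in [LM96].

**Algorithm *SBSB*** The state consists of integers $t, M, s_1,\dots,s_n$.

**Initialization** All of these are 0.

**Prediction** On instance $\mathbf x$, the prediction is 1 exactly when

$$(M+1)\sum_{i=1}^n\frac{x_i(s_i+1)+(1-x_i)(t-s_i+1)}{\binom t{s_i}}\;>\;(t-M+1)\sum_{i=1}^n\frac{(1-x_i)(s_i+1)+x_i(t-s_i+1)}{\binom t{s_i}}. \tag{1}$$

**Update** Given the label $y$, add 1 to $t$, add $y$ to $M$, and add 1 to each $s_i$ for which $x_i=y$.

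For integers $0\le s\le t$, define the *weight*

$$F_t(s)=\frac{2^t}{(t+1)\binom ts}=2^t\int_0^1\theta^s(1-\theta)^{t-s}\,d\theta ,$$

where the second equality is Euler's beta integral. The first expression gives

$$F_{t+1}(s+1)=\frac{2(s+1)}{t+2}\,F_t(s),\qquad F_{t+1}(s)=\frac{2(t-s+1)}{t+2}\,F_t(s). \tag{2}$$

In particular, a weight is the average of its two possible next values.

The second expression gives a lower bound. Write $T=t+2$ and substitute $\theta=e^z/(2\cosh z)$, so that $1-\theta=e^{-z}/(2\cosh z)$ and $d\theta=dz/(2\cosh^2 z)$. Since $\cosh z\le e^{z^2/2}$,

$$F_t(s)=\frac12\int_{-\infty}^{\infty}\frac{e^{(2s-t)z}}{\cosh^{T}z}\,dz\;\ge\;\frac12\int_{-\infty}^{\infty}e^{(2s-t)z-Tz^2/2}\,dz=\sqrt{\frac{\pi}{2T}}\;\exp\frac{(2s-t)^2}{2T}. \tag{3}$$

## 3 A Bound for the Apobayesian Algorithm

Algorithm *SASB* initializes and predicts as above, but performs the update only after a mistake. Thus $t$ is the number of mistakes so far. Among those $t$ trials, $M$ have $y=1$ and $s_i$ have $x_i=y$.

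**Theorem 1** *Let $\gamma_1,\overline\gamma_1,\dots,\gamma_n,\overline\gamma_n$ be nonnegative numbers with sum 1, and put*
$$g(\mathbf x)=\sum_{i=1}^n\bigl(\gamma_ix_i+\overline\gamma_i(1-x_i)\bigr).$$
*Let $0\le b_0<b_1\le1$ and $\delta=b_1-b_0$. On any sequence of trials in which $g(\mathbf x)\le b_0$ whenever $y=0$ and $g(\mathbf x)\ge b_1$ whenever $y=1$, SASB makes at most*
$$\frac8{\delta^2}\ln\frac{8n}{\delta^2}$$
*mistakes.*

The hypotheses are those of Theorem 1 of [LM96]. Since $8n/\delta^2\le(8n/\delta)^2$, the bound $\frac{16}{\delta^2}\log\frac{8n}{\delta}$ stated there follows, whether its logarithm is natural or binary.

**Proof.** *Step 1: a product that never increases.* Let

$$A=F_t(M),\qquad B=\sum_{i=1}^nF_t(s_i).$$

Given an instance $\mathbf x$, let $A_y$ and $B_y$ be the values these would take after an update with label $y$. For each of the counts $M,s_1,\dots,s_n$, exactly one of the two labels increments it. So (2) gives $A_0+A_1=2A$ and $B_0+B_1=2B$.

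Also by (2), $A_1B_1$ and $A_0B_0$ are the left and right sides of (1), each multiplied by the positive number $2^{t+2}A/\bigl((t+1)(t+2)^2\bigr)$. The algorithm therefore predicts a label that maximizes $A_yB_y$. If it is wrong, the true label $y$ satisfies

$$A_yB_y=\min(A_0B_0,\,A_1B_1)\le\sqrt{A_0A_1}\,\sqrt{B_0B_1}\le AB,$$

by the inequality of arithmetic and geometric means. If it is right, the state does not change. Initially $AB=n$, so $AB\le n$ at all times.

*Step 2: the counts are unbalanced.* The separation hypothesis says that in every trial

$$\delta\le(2y-1)\bigl(2g(\mathbf x)-b_0-b_1\bigr)=(2y-1)\Bigl(1-b_0-b_1+\sum_{i=1}^n(\gamma_i-\overline\gamma_i)(2x_i-1)\Bigr). \tag{4}$$

Fix any point in the run, and sum (4) over the $t$ mistakes made so far. The terms $2y-1$ sum to $2M-t$, and the terms $(2y-1)(2x_i-1)$ sum to $2s_i-t$. Put $v=|2M-t|$ and $u=\max_i|2s_i-t|$. Since $|1-b_0-b_1|\le1$ and $\sum_i|\gamma_i-\overline\gamma_i|\le1$, we get

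$$\delta t\le u+v. \tag{5}$$

*Step 3: comparison.* Apply (3) to $A$ and to a term of $B$ for which $|2s_i-t|=u$. With $T=t+2$, and using $\pi/2>1$, this gives

$$n\ge AB\ge\frac1T\exp\frac{u^2+v^2}{2T}.$$

Now use $(u-\delta T/2)^2+(v-\delta T/2)^2\ge0$, followed by (5) and $\delta\le1$:

$$\ln(nT)\ge\frac{u^2+v^2}{2T}\ge\frac{\delta(u+v)}2-\frac{\delta^2T}4\ge\frac{\delta^2T}4-1. \tag{6}$$

On the other hand, the inequality $\ln r\le r-1$ at $r=\delta^2T/8$ gives

$$\ln(nT)\le\ln\frac{8n}{\delta^2}+\frac{\delta^2T}8-1. \tag{7}$$

Together, (6) and (7) yield $t<T\le\frac8{\delta^2}\ln\frac{8n}{\delta^2}$. ∎

## 4 Non-separable Data

Littlestone and Mesterharm suggest that *SASB* should tolerate some points that lie inside the gap or on the wrong side of it. The proof above makes this quantitative, because separability entered only through (4).

Take $g,b_0,b_1,\delta$ as in Theorem 1, but allow arbitrary labels. Define the *shortfall* of a trial to be $\max(0,\,g(\mathbf x)-b_0)$ if $y=0$ and $\max(0,\,b_1-g(\mathbf x))$ if $y=1$. This is a hinge loss, of the kind used for Winnow and the Perceptron in [GW98].

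**Corollary 2** *On any sequence of trials whose shortfalls sum to at most $D$, SASB makes at most*
$$\frac8{\delta^2}\ln\frac{8n}{\delta^2}+\frac{8D}{\delta}$$
*mistakes.*

**Proof.** In a trial with shortfall $d$, (4) holds with $\delta-2d$ on the left. Hence (5) becomes $\delta t-2D\le u+v$, and the last expression in (6) is reduced by $\delta D$. Comparison with (7) gives $\delta^2T/8\le\ln(8n/\delta^2)+\delta D$. ∎

## 5 Conclusion

The product used in the proof has a Bayesian meaning. The number $AB/n$ is the probability that the prior of *SBSB* assigns to the sequence of mistaken trials, divided by the probability of that sequence when every attribute and label is a fair coin. Step 1 says that the model never explains its own mistakes better than fair coins do. Steps 2 and 3 say that it does explain any sufficiently long sequence with gap $\delta$ better than fair coins do. The sequence of mistakes must therefore be short.

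This also shows why a prior with a single relevant attribute can cope with many. By (5), however the separating weights are spread, either the labels are biased or some one attribute is correlated with them, and the prior detects both.
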